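# The assignment problem with nearly Monge arrays and biclique-free incompatibility graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Assignment problem; Monge array; Incompatibility graph; Parameterized complexity

**Abstract.** Weiß, Knust, Shakhlevich and Waldherr solved the $d$-dimensional assignment problem with a nearly Monge array in time $2^{O(d^3\lambda)}n$, where each index has at most $\lambda$ incompatible partners in each other dimension. We assume instead that the graph of incompatible pairs has no subgraph $K_{t,t}$. For fixed $d$ and $t$ the problem is then solvable in time $\lambda^{O(1)}n$, which is polynomial for all $\lambda$. For $d=3$ it is solvable in time $g(t)n^2$, whereas for each fixed $d\ge4$ it is W[1]-hard with parameter $t$. For fixed $d\ge3$, every subgraph-closed class of graphs that excludes no $K_{t,t}$ gives a strongly NP-hard problem. The algorithms rest on a stronger form of the corridor property. We also prove that the known corridor width $d(d-1)\lambda$ is best possible.

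## 1. Introduction

The axial $d$-dimensional assignment problem asks for a cheapest way to split $d$ sets of $n$ items into $n$ groups, each with one item from every set. Write $[n]=\{1,\dots,n\}$ and $V=[d]\times[n]$. An element $(\ell,i)\in V$ is an *index* of dimension $\ell$ and value $i$. We identify a tuple $x\in[n]^d$ with the set of its indices $(\ell,x_\ell)$. A *solution* $S$ is a set of $n$ disjoint tuples. Given an array $W$ with entries $w(x)\in\mathbb R\cup\{\infty\}$, the task is to minimize
$$w(S)=\sum_{x\in S}w(x).$$
This is strongly NP-hard already for $d=3$ [11].

Let $x\wedge y$ and $x\vee y$ denote the coordinatewise minimum and maximum. The array is *Monge* if
$$w(x\wedge y)+w(x\vee y)\le w(x)+w(y)\tag{1}$$
for all $x,y$. In that case the main diagonal is optimal [3,5]. Infinite entries cause no difficulty as long as they respect (1), see [14].

Forbidden combinations usually do not respect (1). We describe them by an *incompatibility graph* $G$ on $V$, whose edges join indices of different dimensions. Following Weiß et al. [17], we call $W$ *nearly Monge with graph $G$* if

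- $w(x)=\infty$ exactly when $x$ contains an edge of $G$, and
- (1) holds whenever its four entries are finite.

Let $m\ge1$ be the number of edges, and let $\lambda$ bound the number of neighbours of an index in any one dimension. The resulting problem is denoted by AP$(d,\lambda)$. If $G$ is instead taken from a class $\mathcal G$, we write AP$(d,\mathcal G)$. A graph is *$K_{t,t}$-free* if it has no subgraph $K_{t,t}$, induced or not.

The main theorem of [17] is the *corridor property*: in some optimal solution, every tuple satisfies
$$|x_\ell-x_1|\le\xi\quad(1\le\ell\le d),\qquad\text{where }\xi=d(d-1)\lambda.\tag{2}$$
It leads to a shortest path problem with at most $\binom{2\xi}{\xi}^{d-1}$ vertices per layer and $\binom{2\xi}{\xi}^{2(d-1)}(n+1)$ arcs. Ćustić, Klinz and Woeginger [7] had proved a similar band structure for a planar assignment problem. Recently, Chen [6] treated min-plus products and sequential recurrences for matrices with few violated Monge inequalities. We know of no improvement of the bounds in [17]. They are exponential in $\lambda$, so even one index with many partners makes them useless.

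**Example 1.** Let $d=3$. Take the points and the lines of a projective plane as the indices of the first two dimensions, and declare incident pairs incompatible. Then $\lambda$ is about $\sqrt n$, and the time bound of [17] is $2^{\Theta(\sqrt n)}$. The graph is $K_{2,2}$-free, and our algorithm takes $O(n^2)$ time.

We show that the real obstacle to tractability is a large biclique, rather than a large degree.

1. For fixed $d$ and $t$, instances with a $K_{t,t}$-free graph are solvable in time $\lambda^{O(1)}n$. Graphs of bounded degree exclude a fixed biclique, so this contains the linear-time result of [17].
2. For $d=3$, these instances are solvable in time $g(t)n^2$ for a computable function $g$.
3. For fixed $d\ge3$, no other subgraph-closed class is polynomially solvable unless P = NP. Fixed-parameter tractability in $t$ does not extend to $d\ge4$ unless FPT = W[1].
4. For AP$(d,\lambda)$ itself, the time bound drops from about $16^{(d-1)\xi}n$ to $2^{d\xi}\xi^{O(d)}n$, although the width in (2) cannot be reduced.

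Reading an entry, adding or comparing two numbers, and testing adjacency each take unit time. The parameters of $G$ are given with the input.

Section 2 describes an application, and Section 3 contains the hardness results. Section 4 introduces the parameter of an array that replaces $\lambda$. The stronger corridor property is proved in Section 5, and the algorithms follow in Section 6. Section 7 treats other versions of the problem, and Section 8 concludes.

## 2. Applications

In the satellite model of [17], each of $d$ senders has one message for each of $n$ receivers. There are $n$ periods, and each sender transmits one message per period. A period lasts as long as its longest message. If the messages of sender $\ell$ have lengths $\gamma^\ell_1\le\dots\le\gamma^\ell_n$, the duration $\max_\ell\gamma^\ell_{x_\ell}$ is a Monge array. Messages to the same receiver are incompatible.

Suppose that messages to neighbouring receivers also interfere, and that the neighbourhood graph is planar. A large region may border many small ones, so $\lambda$ can be as large as $n$. However, the receivers can be listed so that each has at most five earlier neighbours. Hence the indices can be listed so that each has at most $6(d-1)$ earlier neighbours in $G$. In particular, $G$ is $K_{t,t}$-free for $t=6d$.

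By Section 6, the total duration can therefore be minimized in polynomial time for fixed $d$, and in time $O(n^2)$ for three senders. The same holds for the synchronous open shop model of [17] with a planar graph of conflicts between jobs.

## 3. Hardness of problem AP$(d,\mathcal G)$

If $\psi$ is convex and $\gamma,\gamma'$ are non-decreasing, then $\psi(\gamma(x_u)-\gamma'(x_v))$ is a Monge array. Our constructions use sums of such arrays, with the entries that contain an edge replaced by $\infty$. We write $a^+=\max\{a,0\}$.

### 3.1. Classes containing all bicliques

**Theorem 1.** *Let $d\ge3$ be fixed. If $\mathcal G$ is closed under subgraphs and contains $K_{t,t}$ for all $t$, then* AP$(d,\mathcal G)$ *is strongly NP-hard.*

**Proof.** The class contains all bipartite graphs. We adapt the four-cycle gadget known from restricted matching problems [10].

Satisfiability is NP-complete when each variable occurs at most three times and no clause repeats a variable [16]. After eliminating variables that occur with only one sign, each literal occurs at most twice. Add unused variables until the number of clauses is at most $n$, where $n$ is twice the number of variables.

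Give the positive occurrences of variable $v$ different *cells* among $(2v-1,2v-1)$ and $(2v,2v)$. Give its negative occurrences different cells among $(2v-1,2v)$ and $(2v,2v-1)$. A cell consists of one index of dimension 2 and one of dimension 3.

Each clause gets its own index of dimension 1. This index is incompatible with all indices of dimensions 2 and 3 that are not in the cells of the clause. There are no other edges, so $G$ is bipartite. The finite entries are
$$w(x)=\bigl|\lceil x_2/2\rceil-\lceil x_3/2\rceil\bigr|.$$

In a solution of weight 0, each clause receives the cell of one of its literals. Cells of opposite literals intersect, so these literals can all be made true.

Conversely, take a satisfying assignment and select for each variable the two cells of its true literal. Give each clause a selected cell of its own, and give the remaining selected cells to the other indices of dimension 1. Filling further dimensions arbitrarily yields a solution of weight 0. □

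### 3.2. Biclique-free graphs in dimension four

**Theorem 2.** *For each fixed $d\ge4$, the problem with a $K_{t,t}$-free graph is W[1]-hard with parameter $t$. This holds even if all indices outside dimension 1 have degree less than $t$.*

**Proof.** It suffices to treat $d=4$, since further dimensions can be added without edges or influence on the weights. We reduce from Multicoloured Independent Set, which is W[1]-hard with parameter $k$ [8]. Given a graph $H$ on $[k]\times[N]$ whose edges join vertices with different first coordinates, this problem asks for an independent set $\{(i,v_i):i\in[k]\}$. We store the $v_i$ in monotone counters, as in [4], and repeat all tests until the counters are stable, as in [13].

*Layouts.* Let $M=k(6N+1)$. For $\delta\in\{0,\dots,3N\}^k$, define the injective *layout* $p:[k]\times[N]\to[M]$ by
$$p(i,v)=k(3v+\delta_i)+i.$$
The *test layout* of an edge $\{(i,a),(j,b)\}$ is obtained by taking $\delta_i=3(N-a)$, $\delta_j=3(N-b)$ and all other shifts 0, and then moving $(j,b)$ from $3kN+j$ to $3kN+i$. The two ends of the edge now coincide, and no other two vertices do. Every layout satisfies $p(i,v+1)>p(i,v)+2k$.

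A *round* is a sequence of layouts that starts and ends with $\delta=0$, contains every test layout, and moves each vertex by at most $k$ per step. Changing $\delta$ in unit steps gives a round of polynomial length. Concatenate $kN$ rounds to obtain $p_1,\dots,p_R$. Then
$$p_{r+1}(i,v')\le p_r(i,v)+k\iff v'\le v.\tag{3}$$

*Indices.* Put $L=3M$. For $r\in[R]$, *block $r$* is $\{rL+1,\dots,rL+M\}$, and
$$P_r(i)=\{rL+p_r(i,v):v\in[N]\}.$$
Also put $P_0(i)=\{2M+i\}$ and $P_{R+1}(i)=\{RL+2M+i\}$. Consider the intervals

- $[rL+j,\ rL+j+k]$ for $r\in[R]$ and $j\in[M-k]$, called *short*;
- $J_{i,r}=[\min P_r(i),\ \max P_{r+1}(i)]$ for $i\in[k]$ and $0\le r\le R$, called *long*.

There are $n=RM+k$ of them. Every point lies in at most $k+1$ short and $2k$ long intervals.

Each index gets a *location*. Dimensions 1 and 4 have one index for each interval, located at its left and right end, respectively. Dimensions 2 and 3 each have one index at every point of every block. In addition, dimension 2 has an index at each $P_0(i)$, and dimension 3 has one at each $P_{R+1}(i)$. Number each dimension by non-decreasing location.

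*Weights and edges.* If the indices of $x$ have locations $z_1,\dots,z_4$, its finite weight is
$$(z_1-z_2)^++(z_2-z_3)^++(z_3-z_4)^++(z_3-z_2-L-k)^+.$$
The following pairs are incompatible:

(i) the left end of an interval $J$ and the right end of another interval, if that right end lies in $J$;

(ii) the left end of $J_{i,r}$ and any index of dimension 2 located in $J_{i,r}\setminus P_r(i)$, or of dimension 3 located in $J_{i,r}\setminus P_{r+1}(i)$;

(iii) indices of dimensions 2 and 3 with $0<z_3-z_2\le k$.

All indices outside dimension 1 have degree at most $3k+1$. Every edge has an end outside dimension 1, so $G$ is $K_{t,t}$-free for $t=3k+2$.

*From an independent set to a solution.* Put the two ends of each interval in one tuple. In dimensions 2 and 3, give $J_{i,r}$ the points of $P_r(i)$ and $P_{r+1}(i)$ that represent $v_i$, using the only available point in $P_0(i)$ and $P_{R+1}(i)$. By independence, this uses $k$ distinct points of each block, the same in both dimensions.

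The $j$th remaining point of a block lies in its $j$th short interval. Give it to that interval in both dimensions. The difference $z_3-z_2$ is 0 for short intervals and lies in $(k,L+k]$ for long ones. Hence no tuple contains an edge, and the weight is 0.

*From a solution of weight 0 to an independent set.* Every tuple has $z_1\le z_2\le z_3\le z_4$. By (i), the left end of $J$ is combined either with its own right end or with one located beyond $\max J$. Summing over all intervals excludes the second case. Thus each interval has its own tuple, and contains the locations $z_2,z_3$ of that tuple.

By (iii), short intervals have $z_2=z_3$. The long intervals therefore use the same set of points of block $r$ in dimensions 2 and 3. Let $\alpha_i$ be the point used by $J_{i,r}$ in dimension 2, and $\beta_i$ the point used by $J_{i,r-1}$ in dimension 3. By (ii), both lie in $P_r(i)$, and
$$\{\alpha_1,\dots,\alpha_k\}=\{\beta_1,\dots,\beta_k\}$$
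is a set of $k$ points. At most one of these points lies in two of the sets $P_r(i)$. Hence $\alpha_i=\beta_i$ for at least $k-1$ values of $i$, and therefore for all $i$.

Write $\alpha_i=rL+p_r(i,v_i^r)$. The last term of the weight and (3) give $v_i^{r+1}\le v_i^r$. The vector $(v_1^r,\dots,v_k^r)$ thus changes fewer than $kN$ times, so it is constant during some round. Its $k$ points are distinct in every test layout of that round, so it describes an independent set. □

## 4. Some properties of nearly Monge arrays

Let $W$ be any array. Two disjoint tuples form a *violating pair* if (1) fails for them. Both then have finite weight. Let $\tau(W)$ be the largest $q\ge0$ for which there are $2q$ pairwise disjoint tuples $x^1,\dots,x^q,y^1,\dots,y^q$ such that all pairs $\{x^i,y^j\}$ are violating.

**Observation 1.** *If $W$ is nearly Monge with graph $G$ and $\{x,y\}$ is violating, then an edge of $G$ joins an index of $x$ to an index of $y$.*

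Indeed, $x\wedge y$ or $x\vee y$ has infinite weight, so it contains an edge. That edge lies neither inside $x$ nor inside $y$.

**Statement 1.** *Let $W$ be nearly Monge with graph $G$.*

(a) *If $G$ is $K_{t,t}$-free, then $\tau(W)\le t(2d^2)^t$.*

(b) *If every subgraph of $G$ has at most $\rho$ times as many edges as vertices, then $\tau(W)\le2d\rho$.*

**Proof.** Let $q=\tau(W)$. By Observation 1, at least $q^2$ edges join the disjoint sets $\bigcup x^i$ and $\bigcup y^j$, which have $dq$ elements each. In case (b) this gives $q^2\le2dq\rho$.

For (a), the Kővári–Sós–Turán theorem [12] says that a $K_{t,t}$-free bipartite graph with $N$ vertices on each side has at most $t^{1/t}N^{2-1/t}+tN$ edges. Hence
$$q^2\le t^{1/t}d^2q^{2-1/t}+tdq.$$
Either $q<2td$, or the last term is at most $q^2/2$ and $q^{1/t}\le2t^{1/t}d^2$. Both cases give the claim. □

## 5. The corridor property for arbitrary incompatibility graphs

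Order tuples coordinatewise. A solution of finite weight is *uncrossed* if any two incomparable tuples in it form a violating pair. Put
$$\Phi(S)=\sum_{x\in S}(x_1+\dots+x_d)^2.$$
Write $\min x$ and $\max x$ for the smallest and largest coordinate of $x$. List a solution as $x^1,\dots,x^n$ by non-decreasing $\min x$, and let $U^k_\ell=\{x^1_\ell,\dots,x^k_\ell\}$.

**Theorem 3.** *Let $W$ be any array with a solution of finite weight. Let $S$ maximize $\Phi$ among the optimal solutions. Then $S$ is uncrossed, and the following hold for all $k\in[n]$ and all dimensions $u,v,\ell$.*

(a) *At most $\tau(W)$ tuples of $S$ satisfy $x_u\le k<x_v$.*

(b) $|U^k_\ell\setminus[k]|\le\tau(W)$.

*If $W$ is nearly Monge with graph $G$, then also:*

(c) *For $x\in S$, the difference $\max x-\min x$ is at most the number of edges with an end in $x$.*

(d) $\sum_{i\in U^k_\ell}i-\binom{k+1}2\le m$.

**Proof.** We use the exchange step of [17]. Suppose that $x,y\in S$ are incomparable and not violating. Replacing them by $x\wedge y$ and $x\vee y$ gives another optimal solution. The total of the two coordinate sums is unchanged, and the sum of $x\vee y$ exceeds both old sums. So $\Phi$ increases, a contradiction.

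(a) Exactly $k$ tuples have $x_u\le k$, and exactly $k$ have $x_v\le k$. Hence the sets
$$\{x\in S:x_u\le k<x_v\}\quad\text{and}\quad\{y\in S:y_v\le k<y_u\}$$
have the same size. Each tuple of the first is incomparable with each tuple of the second, so that size is at most $\tau(W)$.

(b) If $i<j$ and $x^j_\ell<x^i_\ell$, then $x^i$ and $x^j$ are incomparable. Otherwise $x^j$ would be strictly smaller in every coordinate, contrary to the order of the list. Now let $q=|U^k_\ell\setminus[k]|$. Then $q$ of the first $k$ tuples have $\ell$th coordinate above $k$, and $q$ of the later tuples have it at most $k$. All $q^2$ pairs between these groups are violating.

(c) For each $\ell$, exactly $x_\ell-1$ tuples $y\in S$ have $y_\ell<x_\ell$. So at least $x_v-x_u$ tuples satisfy both $y_v<x_v$ and $y_u>x_u$. By Observation 1 each is joined to $x$ by an edge, and these edges are distinct.

(d) The left-hand side counts the pairs $i\le k<j$ with $x^j_\ell<x^i_\ell$. As in (b), each such pair is violating, so it accounts for its own edge. □

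At most $\xi$ edges have an end in a given tuple, so (c) implies (2). Parts (a) and (b) do not involve degrees. Summing (a) over $k$ gives
$$\sum_{x\in S}|x_u-x_v|\le2\tau(W)\,n.$$
For $K_{t,t}$-free graphs, the average distance from the diagonal is therefore bounded in terms of $d$ and $t$ alone. The maximum distance cannot be improved.

**Theorem 4.** *For all $d\ge2$ and $\lambda\ge1$, there is an instance of* AP$(d,\lambda)$ *whose unique optimal solution contains a tuple with $x_d-x_1=d(d-1)\lambda$.*

**Proof.** Put $q_\ell=1+\ell(\ell-1)\lambda$ and $n=q_d$. Define non-decreasing functions by $f_\ell(i)=i-1$ for $q_{\ell-1}<i\le q_\ell$, and $f_\ell(i)=i$ otherwise. The finite entries are
$$w(x)=\sum_{\ell=2}^d\bigl(f_\ell(x_{\ell-1})-x_\ell\bigr)^+.$$
For $u<\ell$ and $(u-1)\lambda<h\le u\lambda$, introduce the edges
$$\{(u,q_u),(\ell,q_{\ell-1}+h-1)\}\quad\text{and}\quad\{(u,q_\ell-h+1),(\ell,q_\ell)\}.$$
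Between any two dimensions these form two disjoint stars with $\lambda$ leaves each.

Let $S^*$ consist of $x^*=(q_1,\dots,q_d)$ and the tuples $y^1,\dots,y^{n-1}$, where $y^j_\ell=j$ for $j<q_\ell$ and $y^j_\ell=j+1$ otherwise. Every edge has exactly one end in $x^*$, so no tuple of $S^*$ contains an edge. All terms of the weight vanish, so $w(S^*)=0$.

Let $S$ be any solution of weight 0. Assume inductively that it agrees with $S^*$ on the first $\ell-1$ coordinates. Let $\sigma$ be the permutation $x_{\ell-1}\mapsto x_\ell$ defined by $S$. Put $a=q_{\ell-1}$, $b=q_\ell$ and $c=a+(\ell-1)\lambda=(a+b)/2$. Since $\sigma(i)\ge f_\ell(i)$, the permutation fixes all $i>b$, maps $[a,b]$ onto itself, and fixes all $i<a$.

The edges of the first kind give $\sigma(a)\ge c$. A tuple with $x_{\ell-1}=i>a$ has $x_u=i$ for all $u<\ell$, so the edges of the second kind give $\sigma^{-1}(b)\le c$.

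Suppose that $i=\sigma^{-1}(b)>a$. Then $\sigma$ maps $[i,b]$ onto itself, and so $\sigma(a)<i\le c$, a contradiction. Hence $\sigma(a)=b$. Summing the inequalities $\sigma(i)\ge i-1$ over $a<i\le b$ now shows that all are equalities. Thus $S$ agrees with $S^*$ on coordinate $\ell$, and by induction $S=S^*$. □

## 6. Algorithms for biclique-free incompatibility graphs

### 6.1. A polynomial-time algorithm for fixed $d$ and $t$

As in [7,17], we compute a shortest path in a layered network. We add tuples in the order of their smallest coordinate, which gives a moving window of the kind used by Balas [2]. We then discard all states that contradict Theorem 3.

**Theorem 5.** *Let $W$ be an array with $\tau(W)\le\tau$, where $\tau$ is given. Put $D=n$, or $D=\min\{n,\xi,m\}$ if $W$ is nearly Monge with graph $G$. An optimal solution can be found in time*
$$O\bigl(d\,(D+2)^{d+2}B^d\,n\bigr),\qquad B=\min\{2^{D+1},(D+2)^{2\tau}\}.$$
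*In the nearly Monge case the bound also holds with $B=(m+1)e^{2.6\sqrt m}$.*

**Proof.** A *state* in layer $k$ is a sequence $U=(U_1,\dots,U_d)$ of $k$-subsets of $[n]$. Let $s(U)$ be the least positive integer missing from some $U_\ell$.

Generate the network from the empty state. From a state $U$ with $s=s(U)$, an arc of length $w(x)$ adds a tuple $x$ of finite weight such that $x_\ell\in[s,s+D]\setminus U_\ell$ for all $\ell$. Keep only states of layer $k$ with $|U_\ell\setminus[k]|\le\tau$ for all $\ell$. In the nearly Monge case, also require the inequality of Theorem 3(d).

Every path to layer $n$ is a solution of the same weight. Conversely, the solution of Theorem 3 is such a path, since $s(U^k)=\min x^{k+1}$ and $\max x^{k+1}-\min x^{k+1}\le D$. So a shortest path is optimal. If there is no path, all solutions have infinite weight.

The value $s$ never decreases along a path. Every generated state therefore satisfies $[s-1]\subseteq U_\ell\subseteq[s+D]$. In layer $k$ this leaves at most $D+2$ values of $s$. For fixed $s$, the set $U_\ell$ is determined by its symmetric difference with $[k]$. This is a subset of $[s,s+D]$ with at most $2\tau$ elements, so there are at most $\min\{2^{D+1},(D+2)^{2\tau}\}$ choices.

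For the other bound, write $U_\ell=\{i_1<\dots<i_k\}$. By (d), the positive numbers among $i_j-j$ form a partition of an integer $a\le m$, and this partition determines $U_\ell$. An integer $a$ has at most $e^{\pi\sqrt{2a/3}}$ partitions [1, Theorem 14.5].

Each layer thus has at most $(D+2)B^d$ states, each with at most $(D+1)^d$ outgoing arcs. Store the states of a layer in a trie, using $k-s$ and $d$ strings of $D+1$ bits. Then each arc is processed in time $O(d(D+1))$. □

Together with Statement 1, this gives the following bounds.

**Corollary 1.** *The assignment problem with a nearly Monge array and graph $G$ is solvable in time*

(a) *$O(\lambda^cn)$, and hence $O(n^{c+1})$, if $d,t$ are fixed and $G$ is $K_{t,t}$-free, where $c=2dt(2d^2)^t+d+2$;*

(b) *$(d\lambda)^{O(d^2\rho)}n$, if $G$ satisfies the condition of Statement 1(b) with $\rho\ge1$;*

(c) *$2^{d\xi}\xi^{O(d)}n$ for every $G$;*

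(d) *$2^{O(d\sqrt m)}n$ for every $G$.*

### 6.2. A quadratic-time algorithm for $d=3$ and fixed $t$

By Theorem 2, the exponent in Corollary 1(a) must depend on $t$ for $d\ge4$, unless FPT = W[1]. In dimension three this dependence can be removed.

**Theorem 6.** *There is a computable function $g$ such that the three-dimensional assignment problem with a nearly Monge array and a $K_{t,t}$-free graph is solvable in time $g(t)n^2$.*

The algorithm gives every index a corridor of its own. These corridors may be long, but only boundedly many of them overlap at any point. They are enlarged in rounds until they accommodate an optimal solution.

A *partition* of $X\subseteq V$ is a set of disjoint tuples of finite weight with union $X$. We rank the partitions of $X$ first by smaller weight, then by larger $\Phi$, and then lexicographically as lists sorted by first coordinate. This is a total order, and it is preserved when the same tuples are added to two partitions.

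Assume that $V$ has a partition, since otherwise the last step of the algorithm finds none and reports this. Let $S$ be the best one. Then Theorem 3 applies to $S$, and every subset of $S$ is the best partition of its union.

The *span* of a tuple $x$ is $[\min x,\max x]$. Put $\kappa=6t\cdot18^t+3$. At most three tuples of $S$ have a coordinate equal to a given point. Applying Theorem 3(a) and Statement 1 to the six ordered pairs of dimensions, we see that
$$\text{every point lies in the spans of at most }\kappa\text{ tuples of }S.\tag{4}$$

A *scheme* assigns to each index $v$ an integer interval $I(v)\subseteq[n]$ containing the value of $v$. Its *load* is the largest number of these intervals with a common point. A tuple is *captured* if the intervals of its three indices have a common point. Fix a scheme of load $c$. The notation $O_c$ hides computable functions of $c$ and $t$.

**Statement 2.** *For $X\subseteq V$, the best partition of $X$ into captured tuples, if one exists, can be found in time $O_c(n|X|)$.*

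**Proof.** Sort $X$ by the right ends of the intervals. Build partitions by always covering the first uncovered index $v$. Let $r$ be the right end of $I(v)$.

The intervals of the other two indices of the new tuple meet $I(v)$ and end no earlier, so they contain $r$. Likewise, the interval of an already covered index after $v$ contains a previous right end and ends no earlier than $r$, so it contains $r$.

For each $v$ there are thus at most $2^c$ possible covered sets, each with at most $c^2$ extensions. Keep the best partition of each covered set. An extension and a comparison take time $O(n)$. □

*Predicting partners.* For an index $v$, put
$$A(v)=\{u:I(u)\subseteq I(v)\},\qquad E(v)=\{u:I(u)\text{ contains an end of }I(v)\}.$$
Then $|E(v)|\le2c$, and every index whose interval meets $I(v)$ lies in $A(v)\cup E(v)$.

Apply Statement 2 to each $X$ with $A(v)\subseteq X\subseteq A(v)\cup E(v)$. Let $Y(v)$ be the union of the tuples that cover $v$ in the resulting partitions, so $|Y(v)|\le3\cdot4^c$. Since $|X|\le3|I(v)|+2c$ and $\sum_v|I(v)|\le cn$, all sets $Y(v)$ are found in time $O_c(n^2)$.

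Call $v$ *predicted* if its tuple in $S$ is contained in $Y(v)$. Call $x\in S$ *ready* if every tuple of $S$ whose span lies strictly between $\min x$ and $\max x$ is captured.

**Statement 3.** *If $x$ is ready, at most $2c+6c\kappa$ indices with value in the span of $x$ are not predicted.*

**Proof.** Suppose that all tuples of $S$ meeting $A(v)$ are captured. Their union is then one of the sets $X$ above, and they form its best partition. As $v\in A(v)$, the index $v$ is predicted.

Now let $v$ be unpredicted, with value in the span of $x$. For at most $2c$ such indices, $I(v)$ contains an end of this span. For the others, $I(v)$ lies inside the span, and by the first paragraph it contains a coordinate of an uncaptured tuple $y\in S$.

Since $x$ is ready, the span of $y$ contains an end of the span of $x$. By (4) there are at most $2\kappa$ such tuples. Each of their at most $6\kappa$ coordinates lies in at most $c$ intervals. □

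*Finding distant indices.* For each $s\in[n]$ we compute a set $C(s)$ of indices. The branching is of the kind used for domination in biclique-free graphs [15]. Put $K=2c+6c\kappa+\kappa+3t$. For each dimension $\ell$, call the following procedure with $Z=\emptyset$.

1. Let $F$ consist of the first $K$ indices of dimension $\ell$ that have value above $s$ and no neighbour in $Z$. If there are fewer, take all of them.
2. Let $Q$ consist of the indices with at least $t$ neighbours in $Y=\bigcup_{v\in F}Y(v)$.
3. Add $F\cup Q$ to $C(s)$. If $|Z|<2$, call the procedure with $Z\cup\{z\}$ for each $z\in Q\setminus Z$.

Also run the mirror image of the procedure, which scans the values below $s$ downwards.

Each $t$-subset of $Y$ has fewer than $t$ common neighbours. Hence $|Q|\le t|Y|^t\le t(3K4^c)^t$. It follows that $|C(s)|=O_c(1)$, and that $C(s)$ is found in time $O_c(n)$.

**Statement 4.** *Let $x$ be ready. If one index $q$ of $x$ has value above $s$ and the other two have values at most $s$, then $q\in C(s)$. The same holds with all inequalities reversed.*

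**Proof.** By symmetry, let $q=(3,x_3)$ and $x_1,x_2\le s<x_3$. Consider a call for dimension 3 with $Z\subseteq x\setminus\{q\}$, such as the initial call. If $q\in F$ we are done. Otherwise, since $q$ has no neighbour in $Z$, the set $F$ has $K$ elements, all with values between $s$ and $x_3$.

By Statement 3 and (4), at least $3t$ indices $v\in F$ are predicted and belong to a tuple $y\in S$ whose span avoids $s$. These tuples are distinct, and each satisfies
$$y_1>x_1,\qquad y_2>x_2,\qquad y_3<x_3.$$
As $S$ is uncrossed, $(x_1,x_2,y_3)$ or $(y_1,y_2,x_3)$ contains an edge. This edge joins $v$ to $x\setminus\{q\}$, or joins $q$ to $y$. Since $v$ has no neighbour in $Z$, the edge has one end in $x\setminus Z$. Its other end lies in $y\subseteq Y$.

The tuples $y$ are disjoint, so some $z\in x\setminus Z$ has at least $t$ neighbours in $Y$. Thus $z\in Q$. If $z=q$ we are done. Otherwise $|Z|<2$, and we repeat the argument for the call with $Z\cup\{z\}$. This can happen at most twice. □

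**Proof of Theorem 6.** One round replaces the scheme $I$ by a scheme $I'$. Here $I'(v)$ is the largest interval containing the value of $v$ in which every point $s$ satisfies $s\in I(v)$ or $v\in C(s)$. The new load is at most $c+\max_s|C(s)|=O_c(1)$, and the round takes time $O_c(n^2)$.

Let $x$ be ready for $I$, and let $\mu$ be the median of its three coordinates. If an index $q$ of $x$ has value $i>\mu$, Statement 4 gives $q\in C(s)$ for all $\mu\le s<i$. Hence $\mu\in I'(q)$. The case $i<\mu$ is symmetric, and the case $i=\mu$ is trivial. So $I'$ captures $x$.

Start with one-point intervals, which have load 3, and perform $\kappa$ rounds. A tuple of $S$ that is uncaptured after round $j\ge1$ was not ready before that round. Its span therefore strictly contains the span of a tuple that was uncaptured after $j-1$ rounds. An uncaptured tuple after round $\kappa$ would thus give $\kappa+1$ nested spans, contrary to (4).

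The final scheme captures all of $S$, and Statement 2 with $X=V$ finds $S$. The number of rounds and all loads are bounded by computable functions of $t$. □

## 7. Other versions of the assignment problem

### 7.1. Penalties for pairs of indices

Let $w_0$ satisfy (1) for all pairs of tuples, with infinite entries allowed. Give each edge $e$ of $G$ a penalty $p_e\in[0,\infty]$, and put
$$w(x)=w_0(x)+\sum_{e\subseteq x}p_e.$$
If no edge joins the disjoint tuples $x$ and $y$, every edge inside $x\wedge y$ or $x\vee y$ already lies inside $x$ or $y$. The exchange then cannot increase the total penalty, so Observation 1 remains valid.

This observation is the only property of nearly Monge arrays used in Statement 1, Theorems 3 and 5, and Corollary 1. These results therefore also hold for penalties.

### 7.2. Individually forbidden triples

Let $d=3$, and suppose that (1) holds whenever its four entries are finite. Allow any pattern of infinite entries with at most $h\ge1$ of them on each axis-parallel line. Such a pattern need not come from a graph.

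For a violating pair, $x\wedge y$ or $x\vee y$ is infinite. That entry agrees with one of the two tuples in two coordinates, and with the other in the third. Charge the pair to the former tuple. In a family of disjoint tuples, each tuple is charged at most $3h$ times, because the infinite entry determines the other tuple.

Hence $q=\tau(W)$ satisfies $q^2\le2q\cdot3h$, so $\tau(W)\le6h$. Theorem 5 solves this version in time $n^{O(h)}$.

### 7.3. The bottleneck problem

Replace addition by the maximum in the objective and in (1). Exchanging a non-violating pair still cannot increase the objective, and Observation 1 is unchanged. Theorems 3 and 5 and Corollary 1 carry over, with a bottleneck path in place of a shortest path.

## 8. Conclusions

For fixed $d\ge3$ and a subgraph-closed class $\mathcal G$, problem AP$(d,\mathcal G)$ is polynomially solvable if $\mathcal G$ omits some $K_{t,t}$, and strongly NP-hard otherwise. Table 1 collects the results.

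**Table 1.** Complexity of the assignment problem with a nearly Monge array.

| Dimension | Incompatibility graph | Complexity | Reference |
|---|---|---|---|
| any $d$ | at most $\lambda$ partners per dimension | $2^{d\xi}\xi^{O(d)}n$ | Corollary 1 |
| any $d$ | $m$ edges | $2^{O(d\sqrt m)}n$ | Corollary 1 |
| fixed $d$ | $K_{t,t}$-free, $t$ fixed | $\lambda^{O(1)}n$ | Corollary 1 |
| $d=3$ | $K_{t,t}$-free, parameter $t$ | $g(t)n^2$ | Theorem 6 |
| fixed $d\ge4$ | $K_{t,t}$-free, parameter $t$ | W[1]-hard | Theorem 2 |
| fixed $d\ge3$ | bipartite | strongly NP-hard | Theorem 1 |

The function $g$ obtained from our proof is a tower of exponentials, so Theorem 6 classifies the problem without giving a practical method. We leave open whether a moderate dependence on $t$ is possible, and whether the factor $n^2$ can be replaced by $n+m$.
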